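# A SHORT PROOF OF THE CONVERGENCE RATES FOR LOG-DENSITY ESTIMATION IN LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

A density $p$ is to be recovered from a sample from $Kp$, where $K$ is a convolution operator with nonzero singular values or the Radon operator of positron emission tomography. For $\log p$ in a sufficiently smooth ellipsoid, Koo and Chung (1998) found the Kullback–Leibler and $L_2$ rates of the maximum indirect likelihood estimator and showed that its logarithm is uniformly consistent. We give a short, self-contained proof of their theorem. It uses neither the information projection nor the local inversion lemma of Barron and Sheu. Instead, the inequality $e^t\ge(1+a)(1+t-a)$, $a\ge-1$, is applied with three choices of $a$. These give the existence of the estimator, an oracle inequality valid when the noise is pointwise at most $p/2$, and the passage from Kullback–Leibler loss to the other losses. A short proof of the minimax lower bound for circular deconvolution with ordinary smooth or super smooth errors is also included.

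*AMS subject classifications.* 62G05, 62G07.

*Key words and phrases.* Deconvolution, tomography, exponential family, indirect likelihood, oracle inequality, rate of convergence.

## 1. Introduction.

Let $Y_1,\dots,Y_n$ be independent observations with density
$$q=Kp,$$
where $K$ is a known linear operator and $p$ is an unknown density on a $d$-dimensional domain. For deconvolution and positron emission tomography (PET), Koo and Chung (1998; [KC] hereafter) estimated $p$ within an exponential family built from the singular-value decomposition (SVD) of $K$. Their maximum indirect likelihood estimator (MILE) is positive and integrates to 1. Their main result, Theorem 3 of [KC], gives it the rate $n^{-2r/(2r+2s+d)}$ when $K$ has order $s$ and $\log p$ has smoothness $r$, with $r\ge1$ for deconvolution and $r\ge2$ for PET.

The proof in [KC] follows Barron and Sheu (1991; [BS] hereafter), who treated direct observations. Its core is Lemma 5 of [BS], which inverts the map from parameters to moments in a small neighborhood of a given point. That lemma is applied twice, first to construct the information projection of $p$ and then to move from the projection to the estimator. Uniform bounds have to be carried through both stages. The two errors are added by a Pythagorean identity, and two more lemmas of [BS] compare the losses.

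Later work has kept this plan. Antoniadis and Bigot (2006) adapted the identity and the inversion lemma to Poisson inverse problems; Bigot and Van Bellegem (2009) combined information projection with wavelet deconvolution; Butucea, Delmas, Dutfoy and Fischer (2016) used the same splitting of the error in log-additive models.

Here we compare the MILE with $p$ directly. Up to sign and an additive constant, the indirect likelihood is the Kullback–Leibler loss plus a linear noise term. A pointwise inequality absorbs this term into half of the loss, simultaneously for all members of the exponential family. Hence the estimator does not have to be located in any neighborhood before its loss is bounded, and uniform consistency is deduced afterward. The only tools are that pointwise inequality (Lemma 1) and a weighted Cauchy–Schwarz inequality (Lemma 2).

We obtain all three conclusions of Theorem 3 of [KC], uniformly over the smoothness class, for every real $r>1/2$ in deconvolution and $r>3/2$ in PET. The same argument gives the upper bounds in their Theorems 4–6, and a separate short argument gives the lower bound in their Theorem 5. Our Theorems 3–6 are numbered to match theirs. Their Theorems 1 and 2, which are the two intermediate stages described above, are not needed and are not reproved.

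The ingredients have antecedents. Comparing a criterion at its optimizer and at a fixed competitor is the usual basic inequality [van de Geer (2000)], and our competitor is the one used in [BS] and [KC]. Lemma 1 is a weak form of the Fenchel–Young variational bound for a divergence; see Nguyen, Wainwright and Jordan (2010). In maximum entropy estimation, convex duality was used by Borwein and Lewis (1991) for existence and by Dudík, Phillips and Schapire (2007) for risk bounds. Inequality (9) below is akin to the self-concordance bounds of Bach (2010). Our contribution is the observation that Lemma 1 can replace the whole two-stage analysis.

Sections 2 and 3 recall the models and the estimator. Section 4 states the rates, Section 5 states the further results for deconvolution, and Section 6 contains the proofs.

## 2. The SVD in the two models.

The densities $p$ and $q$ are taken with respect to probability measures $\mu$ and $\sigma$. Integrals and norms refer to $\mu$ unless another measure is shown. In both models $K:L_2(\mu)\to L_2(\sigma)$ is bounded, and there are an orthonormal basis $\{\phi_\nu\}$ of $L_2(\mu)$ and an orthonormal system $\{\psi_\nu\}$ in $L_2(\sigma)$ with
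$$K\phi_\nu=\lambda_\nu\psi_\nu,\qquad \phi_0=1,\quad\psi_0=1,\quad\lambda_0=1.$$
We write $u_\nu=\int u\overline{\phi_\nu}$, where the bar denotes complex conjugation. Throughout we assume that $\lambda_\nu\neq0$ for all $\nu$. In both models each value of $Kp$ is an average of values of $p$, so
$$0\le q\le\|p\|_\infty. \tag{1}$$

2.1. *Circular deconvolution.* Here $d=1$ and $Y=X+Z$ modulo 1, where $X$ has density $p$ and the independent error $Z$ has a known density. Both $\mu$ and $\sigma$ are Lebesgue measure on $[0,1)$. With $\chi_Z(t)=Ee^{itZ}$,
$$\phi_\nu(x)=\psi_\nu(x)=e^{2\pi i\nu x},\qquad\lambda_\nu=\chi_Z(-2\pi\nu),\qquad\nu\in\mathbb Z.$$

2.2. *PET.* Here $d=2$ and $\mu$ is the uniform distribution on the unit disc. The value $Kp(y_1,y_2)$ is the mean of $p$ over the chord $x_1\cos y_2+x_2\sin y_2=y_1$, and $d\sigma=2\pi^{-2}(1-y_1^2)^{1/2}dy_1dy_2$ on $[0,1]\times[0,2\pi)$. The SVD is classical [Deans (1983); Johnstone and Silverman (1990)]. For $\nu\in\{0,1,\dots\}^2$ put $m=\nu_1+\nu_2$ and $k=\nu_1-\nu_2$. In polar coordinates $(\rho,\omega)$,
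$$\phi_\nu=(m+1)^{1/2}Z_m^{|k|}(\rho)e^{ik\omega},\qquad\psi_\nu=U_m(y_1)e^{iky_2},\qquad\lambda_\nu=(m+1)^{-1/2},$$
where $Z_m^{|k|}$ is a Zernike polynomial and $U_m$ is a Chebyshev polynomial of the second kind. Zernike polynomials are bounded in absolute value by 1 on $[0,1]$, so
$$\|\phi_\nu\|_\infty^2\le1+\nu_1+\nu_2=\lambda_\nu^{-2}. \tag{2}$$

## 3. The estimator.

*Smoothness classes and index sets.* Given $M>0$ and weights $w_\nu$, let $\mathscr F$ be the set of real functions $f$ with $\sum_\nu w_\nu|f_\nu|^2\le M$. Given a cutoff $W_n\ge1$, let
$$\mathscr J_n=\{\nu\ne0:w_\nu\le W_n\}.$$
We consider the two choices in [KC], in which $N_n$ is a positive integer and $|\nu|$ is the Euclidean norm:
$$\begin{aligned}
\mathscr F(r,M):&\quad w_\nu=(1+|\nu|)^{2r},&& W_n=(1+N_n)^{2r}&&\text{(both models)};\\
\mathscr F_{JS}(r,M):&\quad w_\nu=(1+\nu_1)^r(1+\nu_2)^r,&& W_n=N_n^r&&\text{(PET)}.
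\end{aligned}$$

*Exponential family.* Let $\mathscr S_n$ be the space of real functions in the span of 1 and $\{\phi_\nu:\nu\in\mathscr J_n\}$, and let $\Pi_n$ be the orthogonal projection onto it. Let $\mathscr E_n$ be the set of densities $g$ with $\log g\in\mathscr S_n$. Its members have the form $p_\theta=\exp\{\sum_{\mathscr J_n}\theta_\nu\phi_\nu-c_n(\theta)\}$.

*Indirect likelihood.* Since $\int q\overline{\psi_\nu}\,d\sigma=\lambda_\nu p_\nu$, the statistic
$$\hat a_\nu=\frac1{n\lambda_\nu}\sum_{j=1}^n\overline{\psi_\nu(Y_j)}$$
is unbiased for $p_\nu$. Define the orthogonal series estimator and its noise by
$$\check p_n=1+\sum_{\mathscr J_n}\hat a_\nu\phi_\nu,\qquad\xi_n=\check p_n-\Pi_np=\sum_{\mathscr J_n}(\hat a_\nu-p_\nu)\phi_\nu.$$
The map $\nu\mapsto-\nu$, or $(\nu_1,\nu_2)\mapsto(\nu_2,\nu_1)$ for PET, preserves $\mathscr J_n$ and conjugates $\phi_\nu$, $\psi_\nu$ and $\lambda_\nu$. Hence both functions are real and lie in $\mathscr S_n$. The MILE $\hat p_n$ is the maximizer of
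$$l(g)=\int\check p_n\log g,\qquad g\in\mathscr E_n. \tag{3}$$
If there is no maximizer, we set $\hat p_n=1$.

REMARK 1. In coordinates, $l(p_\theta)=\sum_{\mathscr J_n}\theta_\nu\overline{\hat a_\nu}-c_n(\theta)$, and $\overline{\hat a_\nu}$ is unbiased for $\int p\phi_\nu$. Thus (3) is the indirect likelihood (14) of [KC], with the complex conjugates made explicit.

## 4. Asymptotic results.

Write $D(p\|g)=\int p\log(p/g)$. The first result is deterministic and requires no smoothness.

**THEOREM 1.** *Suppose that $\log p$ is bounded. Whenever $|\xi_n|\le p/2$ almost everywhere, the maximizer of (3) exists, is unique and satisfies*
$$D(p\|\hat p_n)\le3\inf_{g\in\mathscr E_n}D(p\|g)+8\int\frac{\xi_n^2}{p}.$$

From now on, limits of probabilities and the symbols $O_P$ and $o_P$ are uniform over the densities with $\log p\in\mathscr F$. For example, $V_n=O_P(b_n)$ means that $\lim_{c\to\infty}\limsup_n\sup_pP_p(|V_n|>cb_n)=0$. We use two conditions:

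(C1) $\sum_\nu\|\phi_\nu\|_\infty^2/w_\nu<\infty$.

(C2) $W_n\to\infty$ and $\sum_{\mathscr J_n}|\lambda_\nu|^{-2}=O(n/W_n)$.

**THEOREM 2.** *Suppose that $\log p\in\mathscr F$ and that (C1) and (C2) hold. Then (3) has a unique maximizer with probability tending to 1, and*

(i) $D(p\|\hat p_n)=O_P(1/W_n)$;

(ii) $\|\log(p/\hat p_n)\|_\infty=o_P(1)$;

(iii) $\|p-\hat p_n\|_2^2=O_P(1/W_n)$.

The main theorem of [KC] is a special case.

**THEOREM 3.** *Suppose that $\log p\in\mathscr F(r,M)$, with $r>1/2$ for deconvolution and $r>3/2$ for PET. Suppose that $|\lambda_\nu|\ge d_1(1+|\nu|)^{-s}$ for all $\nu$, where $d_1>0$ and $s\ge0$. If $N_n\asymp n^{1/(2r+2s+d)}$, then the MILE exists with probability tending to 1, and*

(i) $D(p\|\hat p_n)=O_P(n^{-2r/(2r+2s+d)})$;

(ii) $\|\log(p/\hat p_n)\|_\infty=o_P(1)$;

(iii) $\|p-\hat p_n\|_2^2=O_P(n^{-2r/(2r+2s+d)})$.

For PET one may take $s=1/2$, which gives the rate $n^{-2r/(2r+3)}$. The second PET class is another special case.

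**THEOREM 4.** *For PET, suppose that $\log p\in\mathscr F_{JS}(r,M)$ with $r>2$, and let $N_n\asymp n^{1/(r+2)}$. Then the conclusions of Theorem 2 hold, with the rate $n^{-r/(r+2)}$ in (i) and (iii).*

REMARK 2. These ranges of $r$ contain those of [KC], which are $r\ge1$ and $r\ge2$ in Theorem 3 and $r\ge3$ in Theorem 4.

## 5. Further results on deconvolution.

5.1. *Optimality in the circular case.* As in Fan (1991), the error is called ordinary smooth of order $s>0$ if, for large $|t|$,
$$d_1|t|^{-s}\le|\chi_Z(t)|\le d_2|t|^{-s}, \tag{4}$$
and super smooth of order $s>0$ if, for large $|t|$,
$$d_1|t|^{s_0}e^{-|t|^s/d_0}\le|\chi_Z(t)|\le d_2|t|^{s_1}e^{-|t|^s/d_0}. \tag{5}$$
Here $d_0,d_1,d_2>0$ and $s_0,s_1$ are real. We need these bounds only for $t\in2\pi\mathbb Z$. A sequence $b_n$ is a *lower rate* if
$$\lim_{c\to0}\liminf_n\inf_{\hat g_n}\sup_{\log p\in\mathscr F(r,M)}P_p\{D(p\|\hat g_n)\ge cb_n\}=1,$$
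where the infimum is over all density-valued estimators based on $Y_1,\dots,Y_n$.

**THEOREM 5.** *Consider circular deconvolution with $\log p\in\mathscr F(r,M)$, $r>1/2$ and all $\lambda_\nu\ne0$.*

(a) *Under (4), $b_n=n^{-2r/(2r+2s+1)}$ is a lower rate, and $D(p\|\hat p_n)=O_P(b_n)$ for $N_n\asymp n^{1/(2r+2s+1)}$.*

(b) *Under (5), $b_n=(\log n)^{-2r/s}$ is a lower rate, and $D(p\|\hat p_n)=O_P(b_n)$ for any $N_n\asymp(\log n)^{1/s}$ with $(2\pi N_n)^s\le(d_0/4)\log n$.*

REMARK 3. The proof of (b) in [KC] also takes a small constant in $N_n\asymp(\log n)^{1/s}$. Their choice satisfies the restriction above for large $n$.

5.2. *The noncircular case.* Now let $X\in[0,1]$ and let $Y=X+Z$ be observed on the real line. The MILE is defined by the same formulas.

**THEOREM 6.** *Suppose that $\log p\in\mathscr F(r,M)$, $r>1/2$ and $\chi_Z(2\pi\nu)\neq0$ for all $\nu\in\mathbb Z$. With the same choices of $N_n$, the upper bounds of Theorem 5 hold in the noncircular model. They require only the left-hand inequality in (4) or (5), respectively, and $s=0$ is allowed in (4).*

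## 6. Proofs of the results.

### 6.1. *Two lemmas.*

**LEMMA 1.** *Let $p$ and $g$ be positive densities with $h=\log(g/p)$ bounded. For every real measurable function $a$ with $|a|\le1$,*
$$\int pah\le D(p\|g)+\int pa^2.$$

PROOF. Since $e^t\ge1+t$ and $1+a\ge0$,
$$e^h\ge(1+a)e^{h-a}\ge(1+a)(1+h-a)=1+h+ah-a^2.$$
Multiply by $p$ and integrate, using $\int pe^h=1$ and $\int ph=-D(p\|g)$. □

Put
$$\kappa_n^2=\sum_\nu\frac{\|\phi_\nu\|_\infty^2}{\max(w_\nu,W_n)}.$$
If (C1) holds and $W_n\to\infty$, then $\kappa_n\to0$ by dominated convergence.

**LEMMA 2.** *Assume (C1) and let $f\in\mathscr F$. If $u\in\mathscr S_n$ or $u+f\in\mathscr S_n$, then*
$$\|u\|_\infty^2\le\kappa_n^2\,(W_n\|u\|_2^2+M).$$

PROOF. By the Cauchy–Schwarz inequality,
$$\|u\|_\infty^2\le\Big(\sum_\nu|u_\nu|\,\|\phi_\nu\|_\infty\Big)^2\le\kappa_n^2\sum_\nu\max(w_\nu,W_n)|u_\nu|^2.$$
In the last sum, the terms with $w_\nu\le W_n$ contribute at most $W_n\|u\|_2^2$. The others have $|u_\nu|\le|f_\nu|$ and contribute at most $M$. □

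### 6.2. *Proof of Theorem 1.*

Let $g\in\mathscr E_n$ and $h=\log(g/p)$. Because $\log g\in\mathscr S_n$, we have $l(g)=\int(p+\xi_n)\log g$. Maximizing $l$ is therefore the same as minimizing
$$Q(g)=-\int(p+\xi_n)h=D(p\|g)-\int\xi_nh.$$
Put $\eta=\int\xi_n^2/p$. Lemma 1 with $a=\pm2\xi_n/p$ gives $|\int\xi_nh|\le\frac12D(p\|g)+2\eta$. Hence
$$\tfrac12D(p\|g)-2\eta\le Q(g)\le\tfrac32D(p\|g)+2\eta\qquad\text{for all }g\in\mathscr E_n. \tag{6}$$

Lemma 1 with $a=\operatorname{sign}h$ gives $\int p|h|\le D(p\|g)+1$. By (6), the nonempty closed set
$$\Big\{v\in\mathscr S_n:\int e^v=1,\ Q(e^v)\le Q(1)\Big\}$$
is thus bounded in the norm $\int p|v|$. It is compact because $\mathscr S_n$ has finite dimension, so $Q$ attains its minimum at some $\hat p_n$. Applying (6) to both sides of $Q(\hat p_n)\le Q(g)$ gives the stated inequality.

If $g_1\ne g_2$ were two maximizers of $l$, then normalizing $\sqrt{g_1g_2}$ would give a member of $\mathscr E_n$ that exceeds the maximum by $-\log\int\sqrt{g_1g_2}>0$. So the maximizer is unique. □

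### 6.3. *Proof of Theorem 2.*

Let $f=\log p$. By the Cauchy–Schwarz inequality, $\|f\|_\infty^2\le M\sum_\nu\|\phi_\nu\|_\infty^2/w_\nu$. So $B^{-1}\le p\le B$ for a constant $B$ that depends only on $\mathscr F$.

*Noise.* By (1), $E|\psi_\nu(Y_1)|^2\le B$. By (C2),
$$E\|\xi_n\|_2^2=\sum_{\mathscr J_n}E|\hat a_\nu-p_\nu|^2\le\frac Bn\sum_{\mathscr J_n}|\lambda_\nu|^{-2}=O(1/W_n). \tag{7}$$
Markov's inequality and Lemma 2 give $\|\xi_n\|_\infty=O_P(\kappa_n)=o_P(1)$. Thus Theorem 1 applies with probability tending to 1.

*Approximation.* Let $u=\Pi_nf-f$. Then $\|u\|_2^2\le M/W_n$, and Lemma 2 gives $\|u\|_\infty^2\le2M\kappa_n^2\le1$ for large $n$. The density $g=pe^u/\int pe^u$ belongs to $\mathscr E_n$. Since $\log x\le x-1$, and $e^t-1-t\le t^2$ for $|t|\le1$,
$$D(p\|g)=\log\int pe^u-\int pu\le\int p(e^u-1-u)\le BM/W_n. \tag{8}$$
Theorem 1, (7) and (8) prove (i).

*The other two losses.* Let $h=\log(\hat p_n/p)$, $D_n=D(p\|\hat p_n)$ and $T=2+\|h\|_\infty$. Lemma 1 with $a=h/T$ gives $(T^{-1}-T^{-2})\int ph^2\le D_n$. As $T\ge2$, it follows that
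$$\|h\|_2^2\le2BTD_n. \tag{9}$$
Since $h+f\in\mathscr S_n$, Lemma 2 applies to $h$. Insert (9), divide by $T$ and use (i) to obtain
$$\frac{\|h\|_\infty^2}{2+\|h\|_\infty}\le\kappa_n^2\,(2BW_nD_n+M)=o_P(1).$$
The function $t^2/(2+t)$ is positive and increasing for $t>0$, so (ii) follows. In particular $T=O_P(1)$. Finally, $|\hat p_n-p|=p|e^h-1|\le Be^T|h|$, so (9) and (i) give (iii).

All constants depend on $p$ only through $\mathscr F$, which gives the uniformity. □

### 6.4. *Proof of Theorem 3.*

For deconvolution, the series in (C1) is $\sum_{\mathbb Z}(1+|\nu|)^{-2r}$, which converges for $r>1/2$. For PET, (2) bounds it by $2\sum_{\mathbb Z^2}(1+|\nu|)^{1-2r}$, which converges for $r>3/2$. In both cases $W_n\asymp N_n^{2r}\asymp n^{2r/(2r+2s+d)}$ and
$$\sum_{\mathscr J_n}|\lambda_\nu|^{-2}=O(N_n^{2s+d})=O(n/W_n).$$
Thus (C2) holds and Theorem 2 applies. □

### 6.5. *Proof of Theorem 4.*

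Put $j=1+\nu_1$ and $k=1+\nu_2$. By (2), $\|\phi_\nu\|_\infty^2\le jk$, so the series in (C1) is at most $(\sum_{j\ge1}j^{1-r})^2<\infty$. Also $W_n\asymp n^{r/(r+2)}$ and
$$\sum_{\mathscr J_n}\lambda_\nu^{-2}\le\sum_{jk\le N_n}(j+k)=2\sum_{j\le N_n}j\lfloor N_n/j\rfloor\le2N_n^2=O(n/W_n).$$
Theorem 2 applies. □

### 6.6. *Proofs of Theorems 5 and 6.*

*Upper bounds.* No $\lambda_\nu$ vanishes, so after decreasing $d_1$ the left-hand inequality in (4) or (5) holds at every $t=2\pi\nu\ne0$. Under (4), including the case $s=0$, apply Theorem 3. Under (5),
$$\sum_{\mathscr J_n}|\lambda_\nu|^{-2}=O\big(N_n^{1+2|s_0|}e^{2(2\pi N_n)^s/d_0}\big)=O\big(N_n^{1+2|s_0|}n^{1/2}\big)=O(n/W_n),$$
and Theorem 2 applies with $W_n\asymp(\log n)^{2r/s}$.

In the noncircular model the MILE depends only on the $Y_j$ modulo 1. These follow the circular model with the same $\lambda_\nu$, which proves Theorem 6.

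*Lower bounds.* We use a trigonometric hypercube, as in [KC]. In place of a packing lemma and Fano's lemma, we count the points of a Hamming ball and apply the Cauchy–Schwarz inequality. Both devices are known; see Duchi and Wainwright (2013) and Guntuboyina (2011), respectively.

Let $\Lambda_m=\sup_{|\nu|>m}|\lambda_\nu|$. We show that $m^{-2r}$ is a lower rate whenever the integers $m=m_n\to\infty$ satisfy
$$n\Lambda_m^2\le m^{2r+1}\qquad\text{for large }n. \tag{10}$$
This suffices. Under (4), $\Lambda_m^2\le Cm^{-2s}$ for a constant $C$, and we take $m=\lceil(Cn)^{1/(2r+2s+1)}\rceil$. Under (5), $\Lambda_m^2\le e^{-m^s/d_0}$ for large $m$, and we take $m=\lceil(d_0\log n)^{1/s}\rceil$.

For $\tau\in\{-1,1\}^m$ define
$$p_\tau=1+u_\tau,\qquad u_\tau(x)=\varepsilon m^{-r-1/2}\sum_{k=1}^m\tau_k\sqrt2\cos\{2\pi(m+k)x\}.$$
Write $\|u\|_{(r)}^2=\sum_\nu(1+|\nu|)^{2r}|u_\nu|^2$, so that $\|u_\tau\|_{(r)}\le3^r\varepsilon$. For $r>1/2$ there is a constant $C_r$ with
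$$\|u\|_\infty\le\sum_\nu|u_\nu|\le C_r\|u\|_{(r)},\qquad\|uv\|_{(r)}\le C_r\|u\|_{(r)}\|v\|_{(r)}.$$
The first bound is the Cauchy–Schwarz inequality. The second follows from the first, from $(1+|j+k|)^r\le2^r\{(1+|j|)^r+(1+|k|)^r\}$ and from Young's inequality for $\ell_1*\ell_2$, after enlarging $C_r$.

Fix $\varepsilon\in(0,1/4]$ with $C_r3^r\varepsilon\le1/2$ and $2\cdot3^r\varepsilon\le\sqrt M$. Then $p_\tau$ is a density with values in $[1/2,3/2]$. The power series of $\log(1+u)$ gives $\|\log p_\tau\|_{(r)}\le2\|u_\tau\|_{(r)}\le\sqrt M$, so $\log p_\tau\in\mathscr F(r,M)$.

Let $\hat g_n$ be any density-valued estimator, let $0<c\le\varepsilon^2/24$, and let $A_\tau$ be the event $\{D(p_\tau\|\hat g_n)<cm^{-2r}\}$. The inequality $-\log x\ge2(1-\sqrt x)$ gives $\|\sqrt p-\sqrt g\|_2^2\le D(p\|g)$ for any two densities. Suppose that $A_\tau$ and $A_{\tau'}$ both occur and that $\tau$ and $\tau'$ differ in $H$ coordinates. By the triangle inequality,
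$$4\varepsilon^2m^{-2r-1}H=\|p_\tau-p_{\tau'}\|_2^2\le6\|\sqrt{p_\tau}-\sqrt{p_{\tau'}}\|_2^2\le24cm^{-2r},$$
so $H\le m/4$. Thus, for each sample, the $\tau$ for which $A_\tau$ occurs lie in one Hamming ball of radius $m/4$. By Hoeffding's (1963) inequality, such a ball contains a proportion $P\{\mathrm{Bin}(m,1/2)\le m/4\}\le e^{-m/8}$ of the cube.

Let $P_0$ be the law of a uniform sample of size $n$. Averaging under $P_0$ shows that $P_0(A_\tau)\le e^{-m/8}$ for some $\tau$. For this $\tau$, the Cauchy–Schwarz inequality and (10) give
$$P_{p_\tau}(A_\tau)^2\le P_0(A_\tau)\Big\{\int(Kp_\tau)^2\Big\}^n\le e^{-m/8}\big(1+\varepsilon^2m^{-2r}\Lambda_m^2\big)^n\le e^{-m/8+\varepsilon^2m}\le e^{-m/16}.$$
The last bound tends to zero and does not depend on $\hat g_n$. Hence $m^{-2r}$ is a lower rate, and Theorem 5 is proved. □
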